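# Polynomial box-constrained reformulations of monotone second-order cone and semidefinite complementarity problems, and the price of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized complementarity problem over a product of second-order cones, semidefinite cones and subspaces is reformulated as a minimization problem over a box. The objective is a polynomial in the problem functions and in auxiliary variables, and its degree is bounded by an absolute constant. It dominates a fixed multiple of the squared natural residual. If the Jacobians satisfy the usual monotonicity condition, every stationary point gives a solution. Moreover, on bounded sets, a point whose projected gradient has norm $\varepsilon$ has residual $O(\varepsilon^{1/3})$. Under strong monotonicity the residual is $O(\varepsilon^{1/2})$. This last exponent is optimal among bounds that are locally uniform in the data. For any nonpolyhedral closed convex cone, no box-constrained reformulation with locally Lipschitz Hessian does better, whatever the number of auxiliary variables.

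**Keywords** Complementarity problems · Reformulations · Stationary points · Error bounds

**Mathematics Subject Classification** 90C33 · 90C30 · 90C22

Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone, with dual $\mathcal K^\circ=\{b\mid\langle a,b\rangle\ge0\ \ \forall a\in\mathcal K\}$. For continuously differentiable $F,G:\mathbb R^n\to\mathbb R^n$, we look for $x$ such that

$$G(x)\in\mathcal K,\qquad F(x)\in\mathcal K^\circ,\qquad \langle F(x),G(x)\rangle=0. \tag{1}$$

We call $\mathcal K$ *standard* if it is a Cartesian product of Lorentz cones, cones of real positive semidefinite matrices, half-lines, lines and copies of $\{0\}$. Symmetric matrices are identified isometrically with vectors. The dual of a standard cone is standard, and the degenerate second-order cones of [1] are included.

The violation of (1) is measured by the natural residual
$$\operatorname{res}(a,b)=\|a-\Pi_{\mathcal K}(a-b)\|,\qquad \operatorname{res}(x)=\operatorname{res}(G(x),F(x)),$$
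where $\Pi$ denotes Euclidean projection. It vanishes exactly at the solutions.

A *box-constrained reformulation* consists of a box $\Omega$, possibly unbounded, and a function $\Psi\ge0$ on $\mathbb R^n\times\mathbb R^n\times\Omega$ such that $\Psi(a,b,\cdot)$ has a zero if and only if $\operatorname{res}(a,b)=0$. Problem (1) is then replaced by

$$\min\ \Phi(x,u)=\Psi(G(x),F(x),u)\qquad\text{s.t. } u\in\Omega. \tag{2}$$

A code for (2) stops when the norm of the projected gradient,
$$\chi(x,u)=\big\|(x,u)-\Pi_{\mathbb R^n\times\Omega}\big((x,u)-\nabla\Phi(x,u)\big)\big\|,$$
is small.

Andreani, Friedlander, Mello and Santos [1] sought reformulations for second-order cones with three properties. The objective should be as smooth as $F$ and $G$, small objective values should occur only at approximate solutions, and stationary points should be solutions. Their first reformulation has a stationarity theorem, under a definiteness assumption that involves the auxiliary variables, but it produced false positives. Their second one discriminated better in practice, but stopped at nonsolutions of monotone problems. They also reported narrow valleys in the objective functions and suggested that this is typical of reformulations. We obtain the three properties together, and we determine how much degeneracy smoothness forces.

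We say that $(F,G)$ is *$\mu$-monotone at $x$*, where $0\le\mu\le1/2$, if

$$G'(x)^T\xi+F'(x)^T\eta=0\quad\Longrightarrow\quad\langle\xi,\eta\rangle\le-\mu\,(\|\xi\|^2+\|\eta\|^2). \tag{3}$$

For $\mu=0$ this is the column monotonicity used by Chen and Tseng [8]. It holds if $G(x)=x$ and $F$ is monotone. It also holds for the optimality conditions of any linear second-order cone or semidefinite program, written as in [1, Sect. 4.3]. If $G(x)=x$ and $F$ is strongly monotone and Lipschitz, (3) holds with a fixed $\mu>0$.

For each standard cone we construct one polynomial $\Psi$ such that $\operatorname{res}(x)^2\le6\,\Phi(x,u)$ at all feasible points. If (3) holds everywhere, then on bounded subsets of $\mathbb R^n\times\Omega$,

$$\operatorname{res}=O(\chi^{1/3})\ \text{ if }\mu=0,\qquad\qquad \operatorname{res}=O(\chi^{1/2})\ \text{ if }\mu>0. \tag{4}$$

No feasibility, strict complementarity or nondegeneracy is assumed. In the other direction, take any nonpolyhedral cone and any reformulation with locally Lipschitz Hessian. We show that no exponent larger than $1/2$ holds uniformly on the problems $G(x)=x$, $F(x)=x-z$ with $z$ near zero.

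The closest earlier results concern the Fischer–Burmeister merit function. Its stationary points solve monotone problems over semidefinite cones [16] and second-order cones [8], and it grows like the squared natural residual [3]. However, it is not twice differentiable. Reformulations that preserve smoothness were given for polyhedral cones in [2]. Our use of auxiliary copies of $F$ and $G$, and the expansion (16) below, follow that line of work.

Factorizations and squared variables [7, 9, 17] also preserve smoothness, but their guarantees need second-order or other additional conditions. Levin, Kileel and Boumal [14] show that a parametrization by a smooth manifold cannot preserve first-order stationarity for all objectives at a point where the tangent cone is not a subspace. Our objective is not a mere composition with a parametrization, because the residual itself pushes the parameters away from their singular values. This resembles the smoothing and regularization of [12], with the difference that no parameter is updated by the algorithm. Our lower bound is related in spirit to the rigidity of smooth Polyak–Łojasiewicz functions studied in [5].

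Section 1 constructs the parametrizations of the cones. Section 2 defines the reformulation, and Sect. 3 proves (4). Section 4 contains the lower bound, and Sect. 5 lists what remains open. A lemma on symmetric elimination is proved in the Appendix.

## 1 Regular parametrizations of the cones

A *parametrization* of $\mathcal K$ is a polynomial map $X(s,v,h)$, of degree at most four, from a box onto $\mathcal K$. The *scaling variables* $s$ and the *pivots* $h$ are nonnegative. Each component of $v$ is either free or nonnegative.

Stationarity of $\langle\alpha,X\rangle$ with respect to the parameters does not imply $\alpha\in\mathcal K^\circ$, as $X=h^2$ shows at $h=0$. We ask that the implication hold, in a stable way, when each pivot or its partial derivative is bounded away from zero.

**Definition 1** A parametrization is *regular* if there is a constant $C_0\ge1$ such that $\|(v,h)\|\le C_0(1+\|X\|)$ on the box and the following holds. Let $\alpha\in\mathbb R^n$, and let $\gamma$ be the gradient of $\langle\alpha,X\rangle$ at a point of the box. Suppose that $0<\delta\le1$, $0\le\varepsilon\le\delta^2/C_0$, $\tau\ge\varepsilon$, and

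1. $\gamma_{s_i}\ge-\tau$ for every $i$;
2. $|\gamma_{v_i}|\le\varepsilon$ if $v_i$ is free, and $|\min(v_i,\gamma_{v_i})|\le\varepsilon$ if $v_i$ is nonnegative;
3. for every $j$ we have $\gamma_{h_j}\ge-\varepsilon$ and $h_j\gamma_{h_j}\le\tau$, and either $h_j\ge\delta$ or $\gamma_{h_j}\ge\delta^2$.

Then there is $\alpha^*\in\mathcal K^\circ$ with

$$\|\alpha-\alpha^*\|\le C_0\,\varepsilon/\delta,\qquad\langle\alpha^*,X\rangle\le C_0\,(1+\|X\|+\|s\|+\|\alpha\|)^2\,\tau. \tag{5}$$

For matrices we shall add Cholesky factorizations taken in several bases. The next lemma provides bases such that, for any symmetric matrix, elimination without pivoting has bounded multipliers in at least one of them.

**Lemma 1** *Let $\nu=\ell(\ell+1)/2$. For almost every choice of invertible $Q_1,\dots,Q_\nu\in\mathbb R^{\ell\times\ell}$ there is a constant $C$ with the following property. For each symmetric matrix $\alpha$ there is an index $j$ such that*
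$$Q_j^T\alpha Q_j=B^TDB,$$
*where $D$ is diagonal, $B$ is unit upper triangular, and $\|B\|,\|B^{-1}\|\le C$.*

**Theorem 1** *Every standard cone has a regular parametrization. It uses $3\ell+1$ variables for a Lorentz cone in $\mathbb R^{1+\ell}$ and $O(\ell^4)$ variables for a block of $\ell\times\ell$ matrices. Scaling variables occur only in the semidefinite blocks.*

*Proof* Regularity is preserved by products, so we treat one block at a time. For $\{0\}$ take $\alpha^*=\alpha$. For a line take $X=v$ and $\alpha^*=0$. For a half-line take $X=v\ge0$ and $\alpha^*=\max(\alpha,0)$.

In the remaining cases, $C$ denotes constants depending only on the block, and $M=1+\|X\|+\|s\|+\|\alpha\|$. By choosing $C_0$ large, we may assume that $C\varepsilon<\delta^2$ for each of these constants.

*(a) Lorentz cones.* Let $g_1,\dots,g_{2\ell}$ be the vectors $(1,\pm e_i/2)$. Define

$$X=(h^2+\|y\|^2,\ 2hy)+\sum_i\lambda_ig_i,\qquad h\ge0,\quad y\in\mathbb R^\ell,\quad\lambda\ge0, \tag{6}$$

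with $v=(y,\lambda)$. The first term alone maps onto the cone, and the first component of $X$ bounds all the parameters. Write $\alpha=(\alpha_0,\bar\alpha)$. Then
$$\gamma_h=2(\alpha_0h+\bar\alpha^Ty),\qquad\gamma_y=2(\alpha_0y+h\bar\alpha),\qquad\gamma_{\lambda_i}=\langle\alpha,g_i\rangle .$$
Condition 2 gives $|\lambda_i\gamma_{\lambda_i}|\le CM\varepsilon$. Hence

$$\langle\alpha,X\rangle=\tfrac12(h\gamma_h+y^T\gamma_y)+\sum_i\lambda_i\gamma_{\lambda_i}\le CM\tau. \tag{7}$$

If $\alpha\in\mathcal K$, take $\alpha^*=\alpha$. The inequalities $\gamma_{\lambda_i}\ge-\varepsilon$ imply $\|\bar\alpha\|\le2\sqrt\ell\,(\alpha_0+\varepsilon)$. So if $\alpha_0\le\varepsilon$, then $\|\alpha\|\le C\varepsilon$ and we take $\alpha^*=0$.

It remains to consider $\alpha_0>\varepsilon$ and $\theta=\|\bar\alpha\|-\alpha_0>0$. Then $\|\bar\alpha\|\le4\sqrt\ell\,\alpha_0$, and
$$\gamma_h-\frac{\bar\alpha^T\gamma_y}{\alpha_0}=-2h\,\frac{\|\bar\alpha\|^2-\alpha_0^2}{\alpha_0}\le-4h\theta .$$
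Thus $\gamma_h+4h\theta\le C\varepsilon$. In particular $\gamma_h<\delta^2$, so $h\ge\delta$. Using $\gamma_h\ge-\varepsilon$ and $\alpha_0y=\gamma_y/2-h\bar\alpha$, we obtain

$$h\theta\le C\varepsilon,\qquad\theta\le C\varepsilon/\delta,\qquad\theta\|y\|\le C\varepsilon. \tag{8}$$

If $\theta>\alpha_0/2$, then $\|\alpha\|\le C\varepsilon/\delta$ and we take $\alpha^*=0$. Otherwise $\gamma_{\lambda_i}\ge(\alpha_0-\theta)/2\ge\theta/2$, and so $\theta\lambda_i\le CM\varepsilon$. In this case take $\alpha^*=(\|\bar\alpha\|,\bar\alpha)$. Since
$$\langle\alpha^*,X\rangle=\langle\alpha,X\rangle+\theta\Big(h^2+\|y\|^2+\sum_i\lambda_i\Big),$$
(5) follows from (7) and (8).

*(b) Semidefinite cones.* Fix $Q_1,\dots,Q_\nu$ as in Lemma 1. Let $g_1,\dots,g_\nu$ now be the vectors $e_i$ and $e_i+e_{i'}$, $i<i'$. The matrices $g_ig_i^T$ form a basis of the symmetric matrices. Define

$$X=UZU,\qquad U=\sum_{i=1}^\nu(1+s_i)\,g_ig_i^T,\qquad Z=\sum_{j=1}^\nu Q_jT_jT_j^TQ_j^T. \tag{9}$$

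Each $T_j$ is upper triangular. The diagonal entries are the pivots, and the entries above the diagonal are the free variables $v$. The map is onto, by Cholesky factorization. Since $U\succeq I$, we have $\|Z\|\le C\|X\|$, and hence $\|T_j\|^2\le C\|X\|$.

We first bound the negative part of $\alpha$. Apply Lemma 1 to $U\alpha U$ to obtain
$$S=Q_j^TU\alpha UQ_j=B^TDB .$$
Let $c$ be the $k$th column of $T_j$, with pivot $h=c_k$. The components of $\gamma$ that belong to this column are $2(Sc)_i$, $i\le k$. Both $c$ and $z=B^{-1}e_k$ lie in the span of $e_1,\dots,e_k$, and $z_k=1$. Therefore
$$2D_{kk}\,h=2z^TSc\ge\gamma_h-C\varepsilon .$$
If $D_{kk}<0$, then $\gamma_h\le C\varepsilon<\delta^2$. Hence $h\ge\delta$ and $|D_{kk}|\le C\varepsilon/\delta$. As $k$ is arbitrary, $U\alpha U\succeq-C(\varepsilon/\delta)I$. Consequently

$$\tilde\alpha:=U^{1/2}\alpha U^{1/2}\succeq-C(\varepsilon/\delta)I. \tag{10}$$

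Next we use the scaling variables. The map $X$ is homogeneous of degree two in $(T_1,\dots,T_\nu)$, so conditions 2 and 3 give $\langle\alpha,X\rangle\le CM\tau$. It is also homogeneous of degree two in $U$, so
$$\sum_i(1+s_i)\gamma_{s_i}=2\langle\alpha,X\rangle\le CM\tau .$$
Together with condition 1, this yields $|\gamma_{s_i}|\le CM\tau$ for every $i$. Now $\gamma_{s_i}=\langle\Gamma,g_ig_i^T\rangle$ with $\Gamma=\alpha UZ+ZU\alpha$, and therefore $\|\Gamma\|\le CM\tau$. Setting $\tilde Z=U^{1/2}ZU^{1/2}$, we get
$$\|\tilde\alpha\tilde Z+\tilde Z\tilde\alpha\|=\|U^{1/2}\Gamma U^{1/2}\|\le CM^2\tau .$$

Let $P$ be the spectral projector of $\tilde\alpha$ for its positive eigenvalues, and put $\alpha^*=U^{-1/2}P\tilde\alpha\,U^{-1/2}\succeq0$. Then $\|\alpha-\alpha^*\|\le C\varepsilon/\delta$ by (10), and
$$\langle\alpha^*,X\rangle=\langle P\tilde\alpha,\tilde Z\rangle=\tfrac12\langle P,\tilde\alpha\tilde Z+\tilde Z\tilde\alpha\rangle\le CM^2\tau.\qquad\square$$

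## 2 An equivalent reformulation

Let $X$ and $Y$ be regular parametrizations of $\mathcal K$ and $\mathcal K^\circ$, in separate variables. From now on $s$, $v$ and $h$ collect the variables of both, and $J$ is the total number of pivots.

For each pivot we introduce a variable
$$t_j\in[0,\bar t\,],\qquad\bar t=\frac1{2J+2}.$$
The maps $X$ and $Y$ are always evaluated at $(s,v,h+t)$.

We compare $(a,b)$ with $(X,Y)$ by means of the polynomial
$$\psi(p,m,\sigma)=p^2+\sum_{c=0}^1\Big[\big(p+(m-c)\sigma_c\big)^2+\sigma_c^2+\big((m-c)p+\sigma_{c+2}\big)^2\Big],$$
where $p,m\in\mathbb R$ and $\sigma=(\sigma_0,\dots,\sigma_3)\ge0$. Put
$$p=a-X,\qquad q=b-Y,\qquad\bar p=a+X,\qquad\bar q=b+Y .$$
With a separate vector $\sigma^i\in\mathbb R^4_+$ for each term, let
$$N=\sum_{i=1}^n\Big[\psi(p_i,\bar q_i,\sigma^i)+\psi(q_i,\bar p_i,\sigma^{n+i})\Big],\qquad R=N+\langle X,Y\rangle .$$
Given $A\ge1$ and a positive integer $k$, set
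$$M=\big(1+\|a\|^2+\|b\|^2+\|X\|^2+\|Y\|^2+\|s\|^2\big)^{1/2},\qquad\Lambda=AM^{2k}.$$
The reformulation is

$$\Psi(a,b,u)=\Big(1-\sum_jt_j\Big)R+\Lambda\sum_jt_j^3,\qquad u=(s,v,h,t,\sigma), \tag{11}$$

and $\Omega$ is the box defined by the bounds above. The function $\Psi$ is a polynomial. In the absence of semidefinite blocks it has $O(n)$ auxiliary variables.

The factor $1-\sum t_j$ rewards an increase of the pivots whenever $R>0$, and the cubic term limits this increase to order $\sqrt{R/\Lambda}$. The resulting perturbation has order $R^{3/2}/\sqrt\Lambda$. It is absorbed by a positive term that comes from the dependence of $\psi$ on $m$.

**Theorem 2** *The function (11) is a box-constrained reformulation, and*
$$\operatorname{res}(a,b)^2\le6\,\Psi(a,b,u)\qquad\text{for all } a,b\in\mathbb R^n,\ u\in\Omega .$$

*Proof* Suppose $\operatorname{res}(a,b)=0$. Choose $t=0$, $\sigma=0$, and parameters with $X=a$ and $Y=b$. Then $\Psi=0$.

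For arbitrary $u\in\Omega$, let $y=\Pi_{\mathcal K}(X-Y)$. Since $X\in\mathcal K$, we have $\langle X-Y-y,X-y\rangle\le0$. Since $Y\in\mathcal K^\circ$, it follows that
$$\operatorname{res}(X,Y)^2\le\langle Y,X-y\rangle\le\langle X,Y\rangle .$$
The residual is 1-Lipschitz in each argument. Therefore
$$\operatorname{res}(a,b)^2\le3\big(\|p\|^2+\|q\|^2+\langle X,Y\rangle\big)\le3R\le6\Psi.\qquad\square$$

## 3 Exact and approximate stationary points

In this section $f\lesssim g$ means $f\le CM^dg$, and $f=O(g)$ means $\|f\|\lesssim g$. The constant $C$ depends only on the parametrizations, and $d$ is an absolute constant. **Neither depends on $A$ or $k$.**

**Lemma 2** *Let $|p|,|m|\le2M$, and let $\sigma^*$ minimize $\psi(p,m,\cdot)$ over $\mathbb R^4_+$. Suppose that $\|\sigma-\sigma^*\|_\infty\le\varepsilon\le1$. Then $\psi$ and its partial derivatives at $(p,m,\sigma)$ satisfy*
$$\psi\lesssim p^2+\varepsilon^2,\qquad|\psi_p|\lesssim\sqrt\psi,\qquad|\psi_m|\lesssim\psi,\qquad|p|\lesssim|\psi_p|+\varepsilon .$$
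*Moreover, $\psi_p\psi_m=\pi+O(\varepsilon)$, where $\pi\ge0$ and $|p|^3\lesssim\pi$.*

*Proof* The function $\psi$ is a quadratic form in $(p,\sigma)$ whose coefficients are polynomials in $m$, and $\|(p,\sigma)\|\lesssim\sqrt\psi$. Comparison with $\sigma=0$ gives $\|\sigma^*\|\lesssim|p|$. The first three estimates follow. Replacing $\sigma$ by $\sigma^*$ changes $\psi_p$ and $\psi_p\psi_m$ by $O(\varepsilon)$, so it remains to study these at $\sigma^*$. The case $p=0$ is trivial.

Let $\theta=\operatorname{sign}p$. Direct minimization gives
$$\psi(p,m,\sigma^*)=p^2\big[1+\omega(\theta m)+\omega(\theta(m-1))\big],\qquad
\omega(y)=\begin{cases}1+y^2,&y\ge0,\\(1+y^2)^{-1},&y\le0.\end{cases}$$
The minimizer is unique, so $\psi_p$ and $\psi_m$ at $\sigma^*$ are the derivatives of this expression. Thus
$$\theta\psi_p\ge2|p|,\qquad\theta\psi_m=p^2\big[\omega'(\theta m)+\omega'(\theta(m-1))\big].$$
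Finally, $\omega'(y)\ge2|y|/(1+y^2)^2$, and one of $|m|$ and $|m-1|$ is at least $1/2$. $\square$

If (3) holds, the matrix $[\,G'(x)^T\ \ F'(x)^T\,]$ has rank $n$. Indeed, the form $\langle\xi,\eta\rangle$ cannot be nonpositive on a subspace of dimension greater than $n$. Let $\kappa(x)$ be one plus the norm of the pseudoinverse of this matrix. Then $\kappa$ is continuous if (3) holds everywhere, and $\kappa\le2$ if $G(x)=x$.

**Theorem 3** *Suppose that $\mathcal K$ and $\mathcal K^\circ$ have regular parametrizations, as is the case for standard cones. There are absolute constants $k,d$, and constants $A,C$ depending only on the parametrizations, for which (11) has the following property. If $(F,G)$ is $\mu$-monotone at $x$, with $0\le\mu\le1/2$, then for every $u\in\Omega$,*

$$\Phi(x,u)^{3/2}+\mu\,\Phi(x,u)\ \le\ C\,\kappa(x)\,\big(1+\|(G(x),F(x),u)\|\big)^d\,\chi(x,u). \tag{12}$$

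*In particular, if $(x,u)$ is a stationary point of (2) and (3) holds at $x$ with $\mu=0$, then $x$ solves (1).*

*Proof* Write $a=G(x)$, $b=F(x)$, and
$$\varepsilon=\chi(x,u),\quad w=1-\sum_jt_j,\quad g=\langle X,Y\rangle,\quad r=\|(p,q)\|,\quad\rho=\sqrt R .$$
Then $1/2\le w\le1$ and $g\ge0$. If $\varepsilon>1$, (12) holds because $\Psi$ is a polynomial. So assume $\varepsilon\le1$. Each component of the projected gradient is at most $\varepsilon$ in absolute value.

*Step 1: the variables $\sigma$.* The function $\psi$ is separable in $\sigma$, with second derivatives at least 2. The component of the projected gradient that belongs to $\sigma_c$ is $\min(\sigma_c,\,w\,\partial\psi/\partial\sigma_c)$. As a function of $\sigma_c$, it has slope at least one and vanishes at $\sigma_c^*$. Hence Lemma 2 applies to every term of $N$.

Regard $N$ as a function of independent arguments $p,q,\bar p,\bar q,\sigma$, and denote its partial gradients by subscripts. We obtain

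$$R\lesssim r^2+\varepsilon^2+g\lesssim1,\qquad N_p,N_q=O(\rho),\qquad N_{\bar p},N_{\bar q}=O(\rho^2), \tag{13}$$

and

$$r\lesssim\|(N_p,N_q)\|+\varepsilon,\qquad\langle N_p,N_{\bar q}\rangle+\langle N_q,N_{\bar p}\rangle=\pi+O(\varepsilon),\quad\text{with }\pi\ge0,\ \ r^3\lesssim\pi. \tag{14}$$

Put
$$\delta=\frac{\rho}{\sqrt{6\Lambda}},\qquad\vartheta=k\delta R .$$
We shall twice require an inequality of the form $\sqrt\Lambda\ge kC_1M^{d_1}$, where $C_1\ge1$ and $d_1$ do not depend on $A$ or $k$, and $d_1$ is absolute. Both requirements are met by taking the larger of the constants, an integer $k\ge d_1$, and $A=(kC_1)^2$. The first requirement is that $k\delta\le\bar t/2$. It has this form because $\rho\lesssim1$.

*Step 2: the pivots.* Let $\gamma_j=\partial\Psi/\partial h_j$. Then $|\min(h_j,\gamma_j)|\le\varepsilon$, and in particular $\gamma_j\ge-\varepsilon$. Since $X$ and $Y$ depend on $h$ and $t$ only through $h+t$,
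$$\frac{\partial\Psi}{\partial t_j}=\gamma_j-R+3\Lambda t_j^2 .$$
For each $j$, either $t_j\le\varepsilon$ or this derivative is at most $\varepsilon$. In the second case,
$$\gamma_j\le R+\varepsilon\qquad\text{and}\qquad3\Lambda t_j^2\le R+2\varepsilon .$$
In both cases $\Lambda t_j^3\le R+\Lambda\varepsilon$, so $\Phi\le(J+1)(R+\Lambda\varepsilon)$. Also, $M$ is bounded by a polynomial of degree four in $\|(a,b,u)\|$. It is therefore enough to prove

$$\rho^3+\mu\rho^2\lesssim\kappa\Lambda\varepsilon. \tag{15}$$

Let $C_0$ be a constant of Definition 1 valid for both parametrizations. If $\varepsilon\ge\delta^2/C_0$, then $\rho^2\le6C_0\Lambda\varepsilon$, and (15) follows from $\rho\lesssim1$. Assume from now on that $\varepsilon<\delta^2/C_0$. Then $\varepsilon<\delta$ and $\varepsilon\le R/6$, and the alternative above gives $t_j\le2\delta$ for all $j$.

Suppose that $t_j<\delta$. Then $\bar t-t_j>\varepsilon$, and so $\partial\Psi/\partial t_j\ge-\varepsilon$. This gives
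$$\gamma_j\ge R-3\Lambda\delta^2-\varepsilon\ge R/3\ge\delta^2 .$$
Thus, for every $j$, either $h_j+t_j\ge\delta$ or $\gamma_j\ge\delta^2$.

*Step 3: approximate multipliers.* Regard $\Psi$ as a function of independent arguments $a,b,X,Y,s,t,\sigma$. Let $\xi,\eta,\alpha,\beta$ be its partial gradients with respect to $a,b,X,Y$. The gradient of $\Lambda\sum t_j^3$ with respect to $(a,b,X,Y,s)$ has norm at most $2k\Lambda J(2\delta)^3\lesssim\vartheta$. Hence
$$\begin{aligned}
\xi&=w(N_p+N_{\bar p})+O(\vartheta),&\qquad\alpha&=w(Y-N_p+N_{\bar p})+O(\vartheta),\\
\eta&=w(N_q+N_{\bar q})+O(\vartheta),&\qquad\beta&=w(X-N_q+N_{\bar q})+O(\vartheta).
\end{aligned}$$
Since $\vartheta\le R$, these four vectors are $O(1)$. By regularity, so are the parameters $(s,v,h+t)$, and therefore also the numbers $\gamma_j$.

Keep $\alpha$ and $\beta$ fixed. By the chain rule, the derivatives of $\Phi$ with respect to $v$ and $h$ equal those of $\langle\alpha,X\rangle+\langle\beta,Y\rangle$. The derivatives with respect to $s$ differ by $O(\vartheta)$. Furthermore, $h_j\gamma_j\lesssim\varepsilon$, and the alternative of Step 2 gives $t_j\gamma_j\lesssim\varepsilon+\delta R$.

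The three conditions of Definition 1 therefore hold at $(s,v,h+t)$, with some $\tau\lesssim\varepsilon+\vartheta$. We obtain $\alpha^*\in\mathcal K^\circ$ and $\beta^*\in\mathcal K$ such that
$$\alpha-\alpha^*,\ \beta-\beta^*=O(\varepsilon/\delta),\qquad\langle\alpha^*,X\rangle,\ \langle\beta^*,Y\rangle=O(\varepsilon+\vartheta).$$
Since $\langle\alpha^*,\beta^*\rangle\ge0$,

$$\langle wY-\alpha^*,\,wX-\beta^*\rangle\ge w^2g-w\langle\alpha^*,X\rangle-w\langle\beta^*,Y\rangle=w^2g+O(\varepsilon+\vartheta). \tag{16}$$

The two vectors on the left differ from $w(N_p-N_{\bar p})$ and $w(N_q-N_{\bar q})$ by $O(\vartheta+\varepsilon/\delta)$. All these vectors are $O(\rho)$, because $\varepsilon/\delta\le\delta\le\rho$. As $\rho/\delta=\sqrt{6\Lambda}$, we conclude that
$$w^2\langle N_p-N_{\bar p},\,N_q-N_{\bar q}\rangle\ge w^2g+O(\sqrt\Lambda\,\varepsilon+\vartheta).$$
Now use the identity
$$\langle N_p+N_{\bar p},N_q+N_{\bar q}\rangle=\langle N_p-N_{\bar p},N_q-N_{\bar q}\rangle+2\langle N_p,N_{\bar q}\rangle+2\langle N_q,N_{\bar p}\rangle .$$
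Together with (14), it yields

$$\langle\xi,\eta\rangle\ge w^2(g+2\pi)+O(\sqrt\Lambda\,\varepsilon+\vartheta). \tag{17}$$

*Step 4: monotonicity.* The vector $\nabla_x\Phi=G'(x)^T\xi+F'(x)^T\eta$ has norm at most $\varepsilon$. Let $\zeta=(\xi,\eta)$, and let $\zeta_0$ be its orthogonal projection onto the kernel appearing in (3). Then $\|\zeta-\zeta_0\|\le\kappa\varepsilon$ and $\|\zeta_0\|\le\|\zeta\|$. The quadratic form $\langle\xi,\eta\rangle+\mu\|\zeta\|^2$ has norm at most one and is nonpositive at $\zeta_0$. Hence
$$\langle\xi,\eta\rangle+\mu\|\zeta\|^2\le2\kappa\varepsilon\|\zeta\|\lesssim\kappa\varepsilon .$$
Comparison with (17) gives

$$g+r^3+\mu\|\zeta\|^2\lesssim\kappa\sqrt\Lambda\,\varepsilon+\vartheta. \tag{18}$$

By (13), $\rho^3\lesssim r^3+\varepsilon+g$. Also $\vartheta\le k\rho^3/\sqrt\Lambda$. Therefore
$$\rho^3\lesssim\kappa\sqrt\Lambda\,\varepsilon+\frac{k}{\sqrt\Lambda}\,\rho^3 .$$
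Our second requirement on $\Lambda$ is that $k/\sqrt\Lambda$, multiplied by the factor $CM^d\ge1$ implicit here, be at most $1/2$. The last term can then be absorbed, and
$$\vartheta\le\rho^3\lesssim\kappa\sqrt\Lambda\,\varepsilon .$$
Returning to (18), we get $g+\mu\|\zeta\|^2\lesssim\kappa\sqrt\Lambda\,\varepsilon$.

Finally, (13), (14) and the formulas for $\xi$ and $\eta$ give $r\lesssim\|\zeta\|+\rho^2+\varepsilon$. Thus
$$\mu\rho^2\lesssim\mu\|\zeta\|^2+\rho^4+\varepsilon^2+g\lesssim\kappa\sqrt\Lambda\,\varepsilon .$$
This proves (15). $\square$

Theorems 2 and 3 give (4). For the usual complementarity problem they also bound the distance to the solution.

**Corollary 1** *Let $\mathcal K$ be standard and $G(x)=x$. Let $F$ be strongly monotone and Lipschitz, and let $x^*$ be the solution of (1). On each bounded subset of $\mathbb R^n\times\Omega$ there is a constant $C$ such that*
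$$\|x-x^*\|\le C\,\chi(x,u)^{1/2}.$$
*If $\mathcal K$ has no semidefinite blocks, the level sets of (2) are compact, so the bound holds along any sequence of feasible points with nonincreasing objective values.*

*Proof* Let $m$ be the monotonicity modulus and $L$ the Lipschitz constant. Then (3) holds with $\mu=m/(1+L^2)$. Moreover, $\|x-x^*\|\le\frac{1+L}{m}\operatorname{res}(x)$ by [10, Theorem 2.3.3]. The estimate follows from Theorems 2 and 3.

On a level set, $x$ is bounded by Theorem 2, and $p,q$ are bounded because $r^2\le2\Phi$. Hence $X$ and $Y$ are bounded, and so are $v$, $h$, $t$ and $\sigma$. Without semidefinite blocks there are no other variables. $\square$

## 4 A simple instance and the price of smoothness

Consider the family of problems

$$G(x)=x,\qquad F(x)=x-z,\qquad z\in\mathbb R^n. \tag{19}$$

Here (3) holds with $\mu=1/2$, the solution is $\Pi_{\mathcal K}(z)$, and $\operatorname{res}(x)=\|x-\Pi_{\mathcal K}(z)\|$. Write $\chi_z$ for the corresponding measure of stationarity. For a standard cone, the reformulation (11) satisfies
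$$\|x-\Pi_{\mathcal K}(z)\|\le C\,\chi_z(x,u)^{1/2},$$
with one constant on each bounded set of triples $(x,u,z)$. We now show that the square root is unavoidable.

**Theorem 4** *Let $\mathcal K$ be a closed convex cone.*

*(a) Suppose that $\mathcal K$ is not polyhedral. Let $\Psi$ be any box-constrained reformulation that is twice continuously differentiable near a zero $(0,0,u^0)$. Then there are vectors $\hat x,\hat u,\hat z$ and a number $c>0$ such that the points*
$$x_t=t\hat x,\qquad u_t=u^0+t\hat u,\qquad z_t=t\hat z$$
*satisfy, as $t\downarrow0$,*
$$u_t\in\Omega,\qquad\|x_t-\Pi_{\mathcal K}(z_t)\|=ct,\qquad\chi_{z_t}(x_t,u_t)=o(t).$$
*If the Hessian of $\Psi$ is Lipschitz near that zero, then $\chi_{z_t}(x_t,u_t)\le Ct^2$ for some constant $C$.*

*(b) If $\mathcal K$ is polyhedral, there are a quadratic box-constrained reformulation and a constant $C$ such that $\|x-\Pi_{\mathcal K}(z)\|\le C\chi_z(x,u)$ for all $x,z\in\mathbb R^n$ and $u\in\Omega$.*

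*Proof* (a) Put $f(x,u,z)=\Psi(x,x-z,u^0+u)$. The origin minimizes $f$ subject to $u^0+u\in\Omega$. So the derivatives with respect to $x$ and $z$ vanish there, and each $u_i$ with nonzero derivative is at a bound. Let $I$ be the set of these indices. Let $T$ be the set of feasible directions $u$ of $\Omega$ at $u^0$ that satisfy $u_I=0$. It is a polyhedral cone.

The quadratic term $H(x,u,z)$ in the Taylor expansion of $f$ is nonnegative on $\mathbb R^n\times T\times\mathbb R^n$. A quadratic function that is bounded below on a polyhedron attains its minimum there [11]. Hence, for every $z$, the problem
$$\min\ H(x,u,z)\qquad\text{s.t. }(x,u)\in\mathbb R^n\times T$$
has a KKT point. Let $\mathcal Z$ be the set of all triples $(x,u,z)$ that satisfy its KKT conditions. Distinguishing the possible active sets shows that $\mathcal Z$ is a finite union of polyhedral cones.

Suppose that $x=\Pi_{\mathcal K}(z)$ for every triple in $\mathcal Z$. Every $z$ occurs, so the projection of $\mathcal Z$ onto the first factor is $\mathcal K$. Then $\mathcal K$ is a convex cone that is a finite union of finitely generated cones. It is therefore polyhedral, contrary to the hypothesis.

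Thus there is $(\hat x,\hat u,\hat z)\in\mathcal Z$ with $c=\|\hat x-\Pi_{\mathcal K}(\hat z)\|>0$. Positive homogeneity gives $\|x_t-\Pi_{\mathcal K}(z_t)\|=ct$.

For small $t$, the variables indexed by $I$ remain at their bounds and their derivatives keep their signs. They contribute nothing to $\chi$. In the other components of $(x,u)$, the gradient of $f$ is $t\nabla H(\hat x,\hat u,\hat z)+o(t)$. The first term satisfies the stationarity conditions at $(x_t,u_t)$ exactly. Since projection is nonexpansive, $\chi=o(t)$. If the Hessian is Lipschitz, the remainder is at most $Ct^2$.

(b) Write $\mathcal K=\{Bv\mid v\ge0\}$ and $\mathcal K^\circ=\{B'v'\mid v'\ge0\}$. With $X=Bv$, $Y=B'v'$, $p=a-X$ and $q=b-Y$, let
$$\Psi=\|p\|^2+\|q\|^2+\langle X,Y\rangle .$$
At a stationary point for (19) we have $p+q=0$. Moreover, $\alpha=Y-2p$ lies in $\mathcal K^\circ$ and is orthogonal to $X$, while $\beta=X-2q$ lies in $\mathcal K$ and is orthogonal to $Y$. Hence
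$$-4\|p\|^2=4\langle p,q\rangle=\langle X,Y\rangle+\langle\alpha,\beta\rangle .$$
Both terms on the right are nonnegative. So $\Psi=0$ and $x=\Pi_{\mathcal K}(z)$.

The projected gradient is a piecewise linear function of $(x,v,v',z)$. By Robinson's theorem [15], the distance to the zero set of such a function is at most a constant times its norm, whenever this norm is small. By positive homogeneity the bound holds everywhere. The assertion follows because $x-\Pi_{\mathcal K}(z)$ is Lipschitz in $(x,z)$. $\square$

Part (a) applies to Lorentz cones of dimension at least three and to semidefinite cones of order at least two. In particular, it applies to both reformulations of [1]. In this sense the narrow valleys observed there cannot be removed by another smooth formula or by more auxiliary variables.

## 5 Conclusions

For products of second-order cones, semidefinite cones and subspaces, a single polynomial reformulation preserves the smoothness of the data and bounds the natural residual globally. Under monotonicity it has no spurious stationary points, and approximate stationarity controls the residual with exponents that do not depend on the dimension.

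For strongly monotone problems over a nonpolyhedral standard cone, the best locally uniform exponent among box-constrained reformulations with locally Lipschitz Hessian is exactly $1/2$. For merely monotone problems our results place it between $1/3$ and $1/2$, and we have not determined its value.

The constant in (12) grows polynomially with the size of the point. With semidefinite blocks, the level sets are unbounded in the scaling variables, so the estimate does not by itself keep the iterates of a method bounded. We have not optimized the degree or the constant $A$, and we make no claim about numerical efficiency.

## Appendix

Lemma 1 replaces the adaptive pivot search of symmetric elimination [6] by a fixed list of bases. The proof uses a dimension count of the kind introduced by Heintz and Schnorr [13] for test sets of polynomials. We need the following facts about semialgebraic sets [4]. Dimension does not increase under semialgebraic maps or under closure. The dimension of a set is at most that of its projection plus the largest dimension of a fiber.

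*Proof of Lemma 1* For a nonsingular symmetric $\alpha$ and $1\le k\le\ell$, let $f_{\alpha,k}(Q)$ be the leading principal minor of order $k$ of $Q^T\alpha Q$. This is a polynomial of degree $2k$ in $Q$. It is not identically zero, as one sees by diagonalizing $\alpha$. Let $\|f_{\alpha,k}\|$ be the Euclidean norm of its coefficients.

Let $\mathcal C$ be the closure of the set of tuples
$$\big(f_{\alpha,1}/\|f_{\alpha,1}\|,\ \dots,\ f_{\alpha,\ell}/\|f_{\alpha,\ell}\|\big).$$
The tuple does not change when $\alpha$ is multiplied by a positive number. So $\mathcal C$ is a compact semialgebraic set of dimension at most $\nu-1$. For $\varphi=(\varphi_1,\dots,\varphi_\ell)\in\mathcal C$, each $\varphi_k$ has norm one. Hence $P_\varphi=\varphi_1\cdots\varphi_\ell$ is a nonzero polynomial.

Consider the set of all $(\varphi,Q_1,\dots,Q_\nu)$ with $\varphi\in\mathcal C$ and $P_\varphi(Q_j)=0$ for every $j$. Its dimension is at most
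$$\nu-1+\nu(\ell^2-1)<\nu\ell^2 .$$
Its projection onto $(Q_1,\dots,Q_\nu)$ therefore has measure zero. Fix invertible matrices outside this projection. By compactness, $\max_j|P_\varphi(Q_j)|$ has a positive lower bound on $\mathcal C$. The factors $|\varphi_k(Q_j)|$ are bounded above. So there is $c>0$ such that, for every nonsingular symmetric $\alpha$, some $j$ satisfies

$$|f_{\alpha,k}(Q_j)|\ge c\,\|f_{\alpha,k}\|,\qquad k=1,\dots,\ell. \tag{20}$$

The leading principal minors of $S=Q_j^T\alpha Q_j$ are then nonzero, so $S=B^TDB$ with $B$ unit upper triangular. For $i>k$,
$$B_{ki}=\frac{\det S[\,1,\dots,k\mid1,\dots,k-1,i\,]}{f_{\alpha,k}(Q_j)},$$
where the brackets list the rows and columns of the minor. The numerator is half the derivative of $f_{\alpha,k}$ at $Q_j$ in the direction that adds column $i$ of $Q_j$ to column $k$. Its absolute value is thus at most a constant times $\|f_{\alpha,k}\|$. By (20), $B$ is bounded independently of $\alpha$. So is $B^{-1}$, because $\det B=1$.

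If $\alpha$ is singular, approximate it by nonsingular symmetric matrices. Along a subsequence, $j$ is constant and $B$ converges. Then $D=B^{-T}SB^{-1}$ converges as well, and the limit is the required factorization. $\square$

## References

1. Andreani, R., Friedlander, A., Mello, M.P., Santos, S.A.: Box-constrained minimization reformulations of complementarity problems in second-order cones. J. Glob. Optim. **40**, 505–527 (2008)
2. Andreani, R., Friedlander, A., Santos, S.A.: On the resolution of the generalized nonlinear complementarity problem. SIAM J. Optim. **12**, 303–321 (2001)
3. Bi, S., Pan, S., Chen, J.-S.: The same growth of FB and NR symmetric cone complementarity functions. Optim. Lett. **6**, 153–162 (2012)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
5. Boumal, N., Criscitiello, C., Rebjock, Q.: Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972 (2026)
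6. Bunch, J.R., Parlett, B.N.: Direct methods for solving symmetric indefinite systems of linear equations. SIAM J. Numer. Anal. **8**, 639–655 (1971)
7. Burer, S., Monteiro, R.D.C.: A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. **95**, 329–357 (2003)
8. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. **104**, 293–327 (2005)
9. Ding, L., Wright, S.J.: On squared-variable formulations for nonlinear semidefinite programming. arXiv:2502.02099 (2025)
10. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
11. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. **3**, 95–110 (1956)
12. Hayashi, S., Yamashita, N., Fukushima, M.: A combined smoothing and regularization method for monotone second-order cone complementarity problems. SIAM J. Optim. **15**, 593–615 (2005)
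13. Heintz, J., Schnorr, C.P.: Testing polynomials which are easy to compute. In: Proceedings of the 12th ACM Symposium on Theory of Computing, pp. 262–272 (1980)
14. Levin, E., Kileel, J., Boumal, N.: The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512 (2022)
15. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Study **14**, 206–214 (1981)
16. Tseng, P.: Merit functions for semi-definite complementarity problems. Math. Program. **83**, 159–185 (1998)
17. Yamakawa, Y., Ikegami, T., Fukuda, E.H., Yamashita, N.: An equivalent nonlinear optimization model with triangular low-rank factorization for semidefinite programs. arXiv:2103.15411 (2021)
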